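# Facility Location with Random Facilities: Local Search When Overlaps Are Small, and Greedy Algorithms in High Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Simple algorithms for facility location are widely expected to be nearly optimal on typical inputs. Flaxman, Frieze and Vera showed that this fails for three greedy algorithms on random points in the plane. We give a general condition under which it holds for local search, and we determine the performance of the same greedy algorithms in high dimension.

Suppose that $n$ facilities are drawn independently from any distribution, metric or not. Suppose that no facility can save more than a constant times the least opening cost, that the savings of different sampled facilities overlap by $o(1/\log n)$ times that cost, and that a fresh draw repeats or substantially overlaps a given facility with probability at most $n^{-1-\Omega(1)}$. We prove that, with high probability, the cost function is approximately convex. Hence every solution that cannot be improved by opening or closing one facility is asymptotically optimal.

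We then take $n$ random points on a $d$-dimensional $\ell_\infty$ torus, with $d\to\infty$ and an opening cost tuned to a grid with $N\gg\log n$ points per cell. To order $1/d$, random placement is optimal when $N\le d^{(1-\epsilon)d}$, and the grid is optimal when $N\ge d^{(1+\epsilon)d}$. When $\log n=o(d\log d)$, the 1.861-approximation algorithm has ratio $1+(e^{-1}+o(1))/d$, while the 1.61- and 1.52-approximation algorithms have ratio $1+o(1/d)$.

**Keywords:** Approximation Algorithms, Probabilistic Analysis of Algorithms, Local Search, Uncapacitated Facility Location Problem

## 1. INTRODUCTION

A worst-case guarantee says little about how an algorithm behaves on an ordinary input. One would like to know when a standard algorithm, designed with no input distribution in mind, is nearly optimal on random instances, and how much it loses when it is not.

In the uncapacitated facility location problem (UFLP), opening facility $i$ costs $f_i$ and serving city $j$ from it costs $c_{ij}$. We seek a set $F$ of facilities minimizing
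$$c(F)=\sum_{i\in F}f_i+\sum_j\min_{i\in F}c_{ij}.$$
For metric costs, local search with additions, deletions and swaps has ratio 3 [2]. The greedy algorithms $H_1,H_2$ of [10] have guarantees 1.861 and 1.61, and the algorithm $H_3$ of [14] has guarantee 1.52. The hardness threshold $1.463\ldots$ of [7] has recently been attained [8]. In fixed Euclidean dimension, local search gives an approximation scheme if it may exchange many facilities at once [4].

Average-case results have mostly concerned particular distributions, such as random points [1] and random shortest path metrics [13]. Our starting point is the work of Flaxman, Frieze and Vera [6]. For random points in the $\ell_\infty$ unit square, they showed that a grid is asymptotically optimal and that $H_1,H_2,H_3$ each lose a factor of at least $1+\epsilon$, for an unspecified $\epsilon>0$.

In that model each facility has many near copies, and a good solution uses them to fit its service regions together. We show that when near copies are unlikely, no solution can do this. Every set of facilities, however cleverly chosen, covers the cities as a Poisson process would. The cost of a Poisson process is convex in its intensity, and so local optima are nearly global.

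### 1.1 Random models

All limits are as $n\to\infty$, and **whp** means with probability tending to 1. Logarithms are natural and $\gamma=0.577\ldots$ is Euler's constant.

**The general model.** For each $n$ we are given a finite set of cities and a distribution $\mu$ on facilities, where a facility is a list of nonnegative costs $(f_i,(c_{ij})_j)$. The instance consists of $n$ independent draws from $\mu$, with repeats discarded. City $j$ may also use a free depot at cost $b_j$, so it pays $\min\{b_j,\min_{i\in F}c_{ij}\}$. The *overlap* of two facilities is
$$\operatorname{ov}(i,i')=\sum_j\big(b_j-\max\{c_{ij},c_{i'j}\}\big)_+ .$$
Let $0<\eta=o(1/\log n)$. Two facilities are *twins* if they are equal or their overlap exceeds $\eta$. We assume that there are constants $K,c_0>0$ such that:

- **(A1)** Every facility has $f_i\ge1$ and $\operatorname{ov}(i,i)\le K$.
- **(A2)** For every facility $i$, a draw from $\mu$ is a twin of $i$ with probability at most $n^{-1-c_0}$.
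- **(A3)** **Whp** no two different facilities of the instance are twins.

If $c_0>1$ then (A3) follows from (A2).

**THEOREM 1.** *Assume (A1)–(A3) and fix $\epsilon>0$. **Whp**, all sets $F,F'$ of facilities satisfy*
$$c(F')-c(F)\ \ge \sum_{i\in F'\setminus F}\big(c(F+i)-c(F)\big)+\sum_{i\in F\setminus F'}\big(c(F-i)-c(F)\big)-\epsilon|F\cup F'|. \tag{1}$$
*Consequently, **whp** every $F$ that cannot be improved by opening or closing one facility has $c(F)\le(1+o(1))\,OPT$.*

No symmetry, triangle inequality or independence between cities is assumed. For example, take *any* instance with $M$ facilities that satisfies (A1) and has overlaps $o(1/\log M)$. Theorem 1 applies to a uniform sample of $M^{0.99}$ of its facilities.

Small overlaps alone are not enough. Let the cities form a $t\times t$ array with $b_j=4/t$. Let each row and each column be a facility of cost 1 that serves its own cities at cost $2/t$ and the others at cost $4/t$. Half of the rows together with half of the columns form a local optimum of cost $3.5t$, while the rows alone cost $3t$.

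**The geometric model.** This is the model of [6] in dimension $d\to\infty$, rescaled and with periodic boundary. Let $m\ge3$ be an integer. Place $n$ independent uniform points on the torus $(\mathbb R/m\mathbb Z)^d$ with the $\ell_\infty$ distance. Each point is both a city and a facility, and there is no depot. Put
$$V=m^d,\qquad N=\frac nV,\qquad f=\frac{N}{2(d+1)},$$
where $f$ is the common opening cost. As in [6], we always assume $N/\log n\to\infty$. Facilities at the centers of the $V$ unit cells would have expected total cost $n/2$. We define the *excess* $\mathcal E(F)$ by
$$c(F)=\frac n2\Big(1+\frac{\mathcal E(F)}{d}\Big).$$

**THEOREM 2.** *In the geometric model the following hold **whp**.*

*(a) If $N\le d^{(1-\epsilon)d}$ for a fixed $\epsilon>0$, then the optimal excess is $1-\gamma+o(1)$, and $V$ random facilities attain it.*

*(b) If $N^{1/d}/d\to\infty$, then the optimal excess is $o(1)$, and the grid heuristic attains it.*

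Let $Z_i=c(F)$, where $F$ is the set of facilities opened by $H_i$.

**THEOREM 3.** *In the geometric model with $\log n=o(d\log d)$, **whp***
$$\frac{Z_1}{OPT}=1+\frac{e^{-1}+o(1)}{d},\qquad \frac{Z_2}{OPT}=1+\frac{o(1)}d,\qquad \frac{Z_3}{OPT}=1+\frac{o(1)}d .$$

Thus in this range, which includes $d=\Theta(\log n)$, $H_1$ is worse than random placement. The proof shows that it opens only a fraction $1/e+o(1)$ of the optimal number of facilities. For larger $n$ we show only that the three ratios are $1+O(1/d)$. We do not determine the constants there, or in the plane.

### 1.2 Outline

Section 2 describes the algorithms. Section 3 proves that every solution looks Poisson and deduces Theorem 1. Sections 4 and 5 prove Theorems 2 and 3.

Several ingredients have earlier sources. Revealing a small sample in order to remove correlations is the pinning method of [16, 17], used for mean-field bounds in [11]. The union bound over such samples follows the fingerprint idea of [12]. Concavity of coverage under Poisson rounding is the basis of [5]. Random points with small overlaps were used to construct packings in [3, 18]. The value $1-\gamma$ for random placement comes from Zador's calculation [19], and the optimality of random partial coverings of spheres is studied in [9]. Section 5.2 uses the idea behind Mecke's characterization of Cox processes by thinning [15].

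## 2. APPROXIMATION ALGORITHMS

In $H_1$ and $H_2$ a clock $t$ increases from 0. Write $D_j$ for the distance from city $j$ to the nearest open facility. The city is *connected* once $D_j\le t$, and the algorithm stops when all cities are connected. A facility opens at the moment when the offers it receives equal its opening cost. Simultaneous openings are processed one at a time, in any order.

**Algorithm $H_1$.** Each unconnected city $j$ offers $(t-c_{ij})_+$ to facility $i$. Connected cities offer nothing.

**Algorithm $H_2$.** Every city $j$ offers $(\min\{t,D_j\}-c_{ij})_+$ to facility $i$.

**Algorithm $H_3$.** Run $H_2$ with the opening costs multiplied by 1.504. Restore the costs. While some opening lowers $c(F)$, make the one with the largest saving per unit of opening cost.

**Grid heuristic.** For each unit cell, open the point nearest to its center.

## 3. THE STRUCTURE OF ANY SOLUTION

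### 3.1 A Poisson approximation lemma

Let $\mathcal I$ be a finite set of *items*, each located at a *site*. Item $y$ carries a set $S_y$ in a finite measure space $(\Omega,\nu)$, with $\nu(S_y)\le K$. We are given a symmetric twin relation $\sim$ with three properties:

- Items at the same site are twins.
- If $y\not\sim z$ then $\nu(S_y\cap S_z)\le\eta$.
- The twins of any item occupy at most $\Delta$ sites.

Let $Y$ be a random set of exactly $k$ items, no two of them twins. Suppose that for any $j$ distinct sites,
$$\Pr[Y\text{ occupies all of them}]\le e^kp^j. \tag{2}$$
We consider a sequence of such systems, with $K$ and $c_0>0$ fixed, together with numbers $\ell$ such that
$$k,\ell\to\infty,\qquad \ell\ge\log(e|\mathcal I|/k),\qquad \eta\ell\to0,\qquad p\Delta\le e^{-c_0\ell}. \tag{3}$$

**LEMMA 1.** *Fix $\epsilon>0$. Far enough along the sequence, there is a random $w:\mathcal I\to[0,1]$ with $\mathbf Ew(y)\le\Pr[y\in Y]$ such that, for every $t\in[0,1]^{\mathcal I}$,*
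$$\left|\mathbf E\int\Big(\prod_{y\in Y}(1-t_y1_{S_y})-\exp\Big\{-\sum_{y\in\mathcal I}w(y)t_y1_{S_y}\Big\}\Big)d\nu\right|\le\epsilon k .$$

### 3.2 Proof of Lemma 1

Fix $\delta\in(0,1/4]$. For $\theta\in[\delta/2,\delta]$, let $A$ contain each item of $Y$ independently with probability $\theta$. For a possible value $B$ of $A$ and a tuple $\mathbf y=(y_1,\dots,y_r)$, let
$$\rho_B(\mathbf y)=\Pr[y_1,\dots,y_r\text{ are distinct members of }Y\setminus A\mid A=B].$$
Write $w_B(y)$ for the case $r=1$, so that $\sum_yw_B(y)\le k$. For distinct $y_i\notin B$,
$$\Pr[A=B]\,\rho_B(\mathbf y)=\Big(\frac{1-\theta}\theta\Big)^r\Pr[A=B\cup\mathbf y]. \tag{4}$$
Hence $\rho_B(\mathbf y,z)=\rho_B(\mathbf y)\,w_{B\cup\mathbf y}(z)$ whenever $\rho_B(\mathbf y)>0$.

#### 3.2.1 One more item reveals little

**LEMMA 2.** *There is $\theta\in[\delta/2,\delta]$ for which*
$$\mathbf E\sum_yw_A(y)\sum_z\Big(\sqrt{w_{A+y}(z)}-\sqrt{w_A(z)}\Big)^2=O(k\ell).$$

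**Proof** List $Y$ in uniformly random order as $y_1,\dots,y_k$. We may take $A=\{y_1,\dots,y_J\}$, where $J\sim\mathrm{Bin}(k,\theta)$ is independent of the list.

Let $\mathsf H_j$ be the entropy of $y_{j+1}$ given $y_1,\dots,y_j$. Then $\log(k-j)\le \mathsf H_j\le\log|\mathcal I|$. By exchangeability, $I_j=\mathsf H_j-\mathsf H_{j+1}$ is the mutual information of $y_{j+1}$ and $y_{j+2}$ given $y_1,\dots,y_j$. Thus $\sum_{j\le k/2-1}I_j\le\ell$.

If $\theta$ is uniform in $[\delta/2,\delta]$, then $\Pr[J=j]\le2/(\delta k)$ for all $j$. So some $\theta$ has $\mathbf E[I_J;\,J\le k/2-1]\le2\ell/(\delta k)$.

Let $P_B=w_B/(k-|B|)$ be the conditional law of the next item. The inner sum in the lemma is at most
$$2k\sum_z\big(\sqrt{P_{A+y}(z)}-\sqrt{P_A(z)}\big)^2+2\ \le\ 2k\,D_{\mathrm{KL}}(P_{A+y}\,\|\,P_A)+2 .$$
Given $J=j$, and with $y$ drawn from $P_A$, this divergence has mean $I_j$. The event $J>k/2-1$ contributes at most $2k^2e^{-\Omega(k)}$. □

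We fix this $\theta$.

#### 3.2.2 Few items can be predicted

A site is *heavy* for $B$ if the items there have total $w_B$-weight more than $pe^{c_0\ell/2}$. Items at other sites are *light*. By (3),
$$\sum_{z\text{ light},\ z\sim y}w_B(z)\le e^{-c_0\ell/2}\qquad\text{for every }y. \tag{5}$$

**LEMMA 3.** *Let $\beta=8\delta/c_0$. With probability $1-o(1)$, $Y$ occupies at most $\beta k$ sites that are heavy for $A$.*

**Proof** With probability $1-o(1)$ we have $|A|\le2\delta k$. There are at most $e^{2\delta k\ell+k}$ sets $B$ of such a size. Each determines at most $ke^{-c_0\ell/2}/p$ heavy sites. By (2), the probability that $Y$ occupies at least $\beta k$ of them is at most
$$e^k\big(e^{1-c_0\ell/2}/\beta\big)^{\beta k}=e^{-4\delta k\ell+O(k)}.$$
Take a union bound over $B$. □

#### 3.2.3 The factorial moments

Fix a large constant $D$. Let $h_B(x)=\sum_{y\text{ light}}w_B(y)1_{S_y}(x)$, so that $\int h_B\,d\nu\le Kk$. Let $\Omega_B$ be the set of $x$ that are covered by no item of $B$ and have $h_B(x)\le D$.

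Call $(B,x,\mathbf y)$ *admissible* if $x\in\Omega_B$ and every $y_i$ is light and covers $x$. On admissible triples with $r$ items, let $\pi_r$ be the product of the law of $A$, the measure $\nu$ and counting measure. Put
$$M_r=\rho_B(\mathbf y)\,\pi_r,\qquad M_r^\circ=\prod_{i=1}^rw_B(y_i)\,\pi_r .$$

**LEMMA 4.** *For each fixed $r\ge1$, the total variation $\|M_r-M_r^\circ\|$ is $o(k)$.*

**Proof** Let $X(x)$ be the number of items of $Y$ that cover $x$. Given $Y$, the set $A$ misses all of them with probability $(1-\theta)^X$. For each fixed $s\ge1$,
$$\mathbf E\int X^s(1-\theta)^X\,d\nu=O\Big(\mathbf E\int X\,d\nu\Big)=O(k). \tag{6}$$
So $M_r$ has mass $O(k)$. The mass of $M_r^\circ$ is at most $D^{r-1}Kk$.

We use induction on $r$. For $r=1$ the measures are equal. For $r\ge2$, write $\mathbf y=(\mathbf u,y,z)$ and $B'=B\cup\mathbf u$. We compare
$$\rho=\rho_B(\mathbf u)\,w_{B'}(y)\,w_{B'+y}(z)\qquad\text{with}\qquad\rho'=\rho_B(\mathbf u)\,w_{B'}(y)\,w_{B'}(z).$$
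Here $\rho=\rho_B(\mathbf y)$ and $\rho'=\rho_B(\mathbf u,y)\rho_B(\mathbf u,z)/\rho_B(\mathbf u)$. Both are taken to be 0 if $\rho_B(\mathbf u)=0$.

Given $x$ and $B'$, the tuple $\mathbf u$ is determined up to order, because it consists of the items of $B'$ that cover $x$. Use (4) to sum over $B'$ in place of $(B,\mathbf u)$, and then integrate $x$ over $S_y\cap S_z$. By Lemma 2,
$$\int_{y\not\sim z}(\sqrt\rho-\sqrt{\rho'})^2\,d\pi_r\le(r-2)!\,\theta^{-(r-2)}\,\eta\cdot O(k\ell)=o(k). \tag{7}$$

Fix a small $\xi>0$. Call a triple *regular* if $y\not\sim z$ and, on each of $\mathbf u$, $(\mathbf u,y)$ and $(\mathbf u,z)$, the value of $\rho_B$ is within a factor $1\pm\xi$ of the product of the $w_B$. We claim that the irregular triples have mass $o(k)$ in both measures.

Triples with $y\sim z$ have $M_r$-mass zero. By (5) they have $M_r^\circ$-mass $o(k)$.

Now let $E$ be the set on which the ratio condition fails for a given subtuple, of length $s\in\{r-2,r-1\}$. It is empty if $s=0$. Otherwise $M_s(E)+M_s^\circ(E)=o(k)$ by induction. Restoring the remaining items multiplies the $M^\circ$-mass by at most $D^2$. In $Y$ there are at most $X^2$ choices for those items. So by Cauchy–Schwarz and (6), the resulting $M_r$-mass is $O(\sqrt{kM_s(E)})=o(k)$. This proves the claim.

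On regular triples, $\rho'=(1+O(\xi))\prod_iw_B(y_i)$. With (7) and Cauchy–Schwarz this gives $\|M_r-M_r^\circ\|\le O(\xi k)+o(k)$. Since $\xi$ is arbitrary, the lemma follows. □

We can now prove Lemma 1. Let $w$ equal $w_A$ on light items and 0 elsewhere. Let $Y^\circ$ be the set of light items in $Y\setminus A$.

By Lemma 3, replacing $Y$ with $Y^\circ$ in the product changes the expected integral by at most $(\delta+\beta+o(1))Kk$. The complement of $\Omega_A$ has expected measure at most $(\delta+1/D)Kk$.

On $\Omega_A$, expand the product and the exponential to order $R-1$. By the Bonferroni inequalities, each remainder is bounded by the term of order $R$. Up to sign, the expected integrals of the terms of order $r$ are
$$\frac1{r!}\int\prod_it_{y_i}\,dM_r\qquad\text{and}\qquad\frac1{r!}\int\prod_it_{y_i}\,dM_r^\circ .$$
By Lemma 4 the total error is at most
$$\big(2\delta+\beta+1/D+2D^{R-1}/R!\big)Kk+o(k),$$
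uniformly in $t$. Choose $\delta$ small, $D$ large, and then $R$ large. □

### 3.3 Proof of Theorem 1

Let $\Omega=\{(j,r):0\le r<b_j\}$, with length measure. Give facility $i$ the set $S_i=\{(j,r)\in\Omega:r\ge c_{ij}\}$. The connection cost of $F$ is the measure left uncovered by $F$, and $\nu(S_i\cap S_{i'})=\operatorname{ov}(i,i')$.

Given $F$ and $F'$, let $X_0,X_1,X_2$ count the facilities of $F\cap F'$, $F\setminus F'$, $F'\setminus F$ that cover a point. Put $k=|F\cup F'|$ and
$$\phi(s)=\int1[X_0=0]\,s^{X_1}(1-s)^{X_2}\,d\nu .$$
Then $\phi(0)$ and $\phi(1)$ are the connection costs of $F$ and $F'$, and
$$\phi'(0)=\int1[X_0=0]\big(1[X_1=1]-X_21[X_1=0]\big)\,d\nu .$$
The opening costs cancel in (1), so it says that
$$\phi(1)-\phi(0)-\phi'(0)\ge-\epsilon k. \tag{8}$$

The integrand on the left of (8) is at least $-1[X_1\ge1,\,X_2\ge1]$. So on a twin-free instance the left side is at least $-k^2\eta$. This settles the case $k\le\eta^{-1/2}$. We also record that, since $(1-s)^{X_2}\ge1-sX_2$,
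$$\phi(s)\ge\phi(0)+s\phi'(0)-s^2Kk. \tag{9}$$

Assume without loss that $c_0\le1$. Generate the instance by drawing a pool of $n^3$ facilities from $\mu$, and then $n$ independent uniform indices into the pool. **Whp** the indices are distinct, so this changes the law by $o(1)$ in total variation. By (A2) and Chernoff's bound, **whp** each member of the pool has at most $\Delta=3n^{2-c_0}$ twins in it. Fix such a pool. Any $j$ given indices are all sampled with probability at most $p^j$, where $p=n^{-2}$.

Let $\mathcal B_k$ be the event that the instance is twin-free and some pair with $|F\cup F'|=k$ violates (8). We claim that for large $n$ we have $\Pr[\mathcal B_k]<e^{-k}$, for all such pools and all $k>\eta^{-1/2}$.

Suppose not. Along a sequence of counterexamples, condition on $\mathcal B_k$ and choose a violating pair. Let the sites be the indices, and let an item be an index with a label in $\{0,1,2\}$. Let $Y$ be $F\cup F'$, labelled according to the three parts above. Then (2) holds, and (3) holds with $\ell=\log(3en^3)$ and a smaller $c_0$.

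Apply Lemma 1 with error $\epsilon'$, giving $t$ the values $1,\,1-s,\,s$ on the three labels. The exponent is affine in $s$, so $\mathbf E\phi(s)$ is within $\epsilon'k$ of a convex function. Therefore
$$\mathbf E\phi(s)\le(1-s)\mathbf E\phi(0)+s\mathbf E\phi(1)+2\epsilon'k .$$
By (9), the left side of (8) has expectation at least $-(sK+2\epsilon'/s)k$. For $s$ and then $\epsilon'$ small, this contradicts $\mathcal B_k$. The claim follows, and summing over $k$ proves (1).

Finally, let $F$ be a local optimum and $F'$ an optimum. Both sums in (1) are nonnegative, and $|F\cup F'|\le c(F)+c(F')$ by (A1). So $(1-\epsilon)c(F)\le(1+\epsilon)OPT$. □

The same argument gives ratio $1+O(\epsilon)$ if the search accepts only moves that save more than $\epsilon$. Started from the empty set, such a search makes at most $Kn/\epsilon$ moves.

## 4. THE OPTIMUM IN THE GEOMETRIC MODEL

We measure distance by volume. Let $Q_v(y)$ be the closed cube of volume $v$ centered at $y$. Its radius is $v^{1/d}/2=\kappa[0,v]/(2d)$, where $\kappa(dv)=v^{1/d-1}dv$. On compact subsets of $(0,\infty)$, $\kappa$ is asymptotic to $dv/v$.

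Let $\lambda(F)=|F|/V$, and let $q_v(F)$ be the fraction of cities outside $\bigcup_{y\in F}Q_v(y)$. With $f_0=d/(d+1)$,
$$\mathcal E(F)=f_0\lambda(F)+\int_0^\infty q_v(F)\,\kappa(dv)-d .$$
Stopping the integral at $T$ gives the lower bound
$$\mathcal E_T(F)=f_0\lambda(F)+d(T^{1/d}-1)-U_T(F),\qquad U_T(F)=\int_0^T(1-q_v(F))\,\kappa(dv). \tag{10}$$
We will use the function
$$\operatorname{Ein}(z)=\int_0^z\frac{1-e^{-u}}u\,du=\log z+\gamma+\int_z^\infty\frac{e^{-u}}u\,du .$$

### 4.1 Some simple lemmas

**LEMMA 5.** *Fix $v_0>0$. **Whp**:*

*(a) every cube $Q_v(y)$ with $y$ a sample point and $v_0\le v\le V$ contains at least $(1-o(1))Nv$ sample points;*

*(b) $U_{v_0}(F)\le(v_0+o(1))\lambda(F)$ for every $F$.*

**Proof** For (a), apply Chernoff's bound on a fine geometric sequence of volumes, and use $N/\log n\to\infty$.

For (b), subadditivity lets us take $F=\{y\}$. The city $y$ contributes $O(d)=o(N)$ to $nU_{v_0}$. Each other city contributes at most $v_0^{1/d}\log_+(v_0/v)$, where $v$ is uniform on $[0,V]$. For $0<\theta<1$,
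$$\mathbf Ee^{\theta\log_+(v_0/v)}=1+\frac{v_0}V\cdot\frac\theta{1-\theta}.$$
So the sum of these logarithms exceeds $Nv_0/(1-\theta)+2\theta^{-1}\log n$ with probability at most $n^{-2}$. Take $\theta=(\log n/N)^{1/2}$. □

**LEMMA 6.** *Fix a rule assigning a region of the torus to each list of at most $4V$ points with a marked position. **Whp**, for every such list of distinct sample points, the fraction of cities in the region is within $o(1)$ of its relative volume.*

**Proof** Condition on the listed points and apply Hoeffding's inequality to the rest. There are $n^{O(V)}=e^{o(n)}$ marked lists. □

Taking $T=1/4$ and $T=1$ in (10), Lemma 5(b) shows that **whp** every $F$ satisfies
$$\mathcal E(F)\ge\big(\tfrac34-o(1)\big)\lambda(F)-\log4\qquad\text{and}\qquad\mathcal E(F)\ge-o(1)\lambda(F). \tag{11}$$
In particular, $\mathcal E(F)\le3/2$ implies $\lambda(F)\le4$, and the optimal excess is at least $-o(1)$.

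### 4.2 Two upper bounds

Let $F$ be the first $V$ sample points. Then $\mathbf Eq_v(F)\le e^{-v}$. For fixed $v$, the relative volume left uncovered has variance $O(1/V)$ by the Efron–Stein inequality. So $q_v(F)\le e^{-v}+o(1)$ **whp**, by Lemma 6. Also $\mathbf E\int_T^\infty q_v\,d\kappa\le e^{-T}$ for $T\ge1$. Apply Markov's inequality and let $T\to\infty$ slowly. **Whp**,
$$\mathcal E(F)\le1+\log T-\operatorname{Ein}(T)+o(1)=1-\gamma+o(1).$$

Now suppose $N^{1/d}/d\to\infty$. Facilities at the exact cell centers would give excess $o(1)$ **whp**, by Chebyshev's inequality. The expected distance from a center to the nearest sample point is at most $N^{-1/d}=o(1/d)$. **Whp** every cell contains at most $2N$ cities, so moving the facilities to these points adds $o(n/d)$ to the cost **whp**. With (11), this proves Theorem 2(b).

### 4.3 Lower bound on OPT

**LEMMA 7.** *Suppose $N\le d^{(1-\epsilon)d}$ and fix $v>0$. **Whp**, every $F$ with $\lambda(F)\le4$ has $q_v(F)\ge e^{-v\lambda(F)}-o(1)$.*

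**Proof** By Lemma 6 we may work with uncovered volume. Round the sample points to the grid of mesh $d^{-2}$, whose points will be our sites. This changes each cube by a set of volume $o(1)$. Any $j$ given sites are all occupied with probability at most $p^j$, where $p=Nd^{-2d}$.

Call two sites *close* if their $\ell_1$ distance is at most $L=\log^2d$. Cubes of volume $v$ at sites that are not close meet in volume at most $ve^{-L/2}$.

Put $s=\lceil3/\epsilon\rceil$, and let $\Delta$ be the number of sites within $\ell_1$ distance $2sL$ of a given site. An $\ell_1$ ball of radius $r$ has volume at most $(2r)^d/d!$. Hence
$$p\Delta\le N(4sL+2)^d/d!\le d^{-\epsilon d/2}.$$
The expected number of sample points with $s$ others within this distance is at most $n(p\Delta)^s=o(V)$. We may discard them from $F$. It remains to treat sets $F$ of occupied sites whose components under closeness have at most $s$ sites.

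Let an item be a connected set of at most $s$ sites, located at its lexicographically first site. It carries the union of the corresponding cubes. Two items are twins if some site of one is close to some site of the other. Thus we may take $K=sv$ and $\eta=s^2ve^{-L/2}$, and there are $Vd^{O(d)}$ items. No two components of $F$ are twins.

Fix $\epsilon_0>0$. Consider the event that some such $F$, with $k$ components and $k'\le4V$ sites, leaves uncovered a fraction less than $e^{-vk'/V}-\epsilon_0$. This requires $k'\ge\epsilon_0V/v$, so $k=\Theta(V)$.

Suppose that along a subsequence this event has probability at least $e^{-k}$. Condition on it, and let $Y$ be the set of components of a witness. Then (2) and (3) hold with $\ell=\Theta(d\log d)$.

Apply Lemma 1 with $t\equiv1$ and error $\epsilon_0/8$. The function $h=\sum_yw(y)1_{S_y}$ has $\mathbf E\int h\le vk'$. By Jensen's inequality, the expected uncovered fraction is at least $e^{-vk'/V}-\epsilon_0/2$, a contradiction. So the event has probability less than $e^{-k}$, and we sum over $k$ and $k'$. □

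Lemmas 5(b) and 7 give $U_T(F)\le\operatorname{Ein}(\lambda T)+o(1)$ for each fixed $T$, where $\lambda=\lambda(F)\le4$. Substitute this in (10) and let $T$ grow. Under the hypothesis of Lemma 7, **whp** every $F$ with $\mathcal E(F)\le3/2$ satisfies
$$\tfrac1{20}\le\lambda\le4,\qquad\mathcal E(F)\ge\lambda-\log\lambda-\gamma-o(1). \tag{12}$$
Since $\lambda-\log\lambda\ge1$, this completes the proof of Theorem 2. □

## 5. PROPERTIES OF SOLUTIONS FOUND BY THE GREEDY ALGORITHMS

The algorithms work with cubes of many sizes, so we must relate the coverage at different sizes.

### 5.1 Averages over concentric cubes

For a measurable set $W$ in the torus, let
$$\partial_W(y)=\left|\frac{\operatorname{vol}(W\cap Q_v(y))}v-\frac{\operatorname{vol}(W\cap Q_T(y))}T\right| .$$

**LEMMA 8.** *Fix $0<v<T$ and $\beta>0$. There is $c_1>0$ such that, for large $d$ and every $W$, the set $\{y:\partial_W(y)\ge\beta\}$ has relative volume at most $d^{-c_1d}$.*

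**Proof** Rescale so that $Q_T$ has side 1. Then $Q_v$ has side $b=(v/T)^{1/d}$, and each coordinate circle has length at least 2.

On the circle, let $Pg(y)$ be the average of $g$ over $I_y=[y-\frac12,y+\frac12]$. Let $Rg(y)$ be its average over the points of $I_y$ at distance more than $b/2$ from $y$. Put $\sigma=(1-b)/b=\Theta(1/d)$ and
$$P_z=P+z\sigma(P-R),\qquad z\in\mathbb C .$$
Then $P_0$ and $P_1$ average over intervals of lengths 1 and $b$. Let $Z=1+4/\beta$, $\rho=Z\sigma$ and $p=(\log d)/(6\rho)=\Theta(d\log d)$. We claim that for complex $g$,
$$\|P_zg\|_p^p\le12\|g\|_p^p\qquad\text{whenever }|z|\le Z. \tag{13}$$

Divide the circle into closed arcs $J$ with lengths between $1/4$ and $1/2$, and let $J^+=\bigcup_{y\in J}I_y$. Each point lies in at most six of the $J^+$. So it suffices to show that $\int_J|P_zg|^p\le2$ when $\int_{J^+}|g|^p=1$.

By Hölder's inequality, $P|g|^2\le1$ and $|Rg|\le(1-b)^{-1/p}\le2$ on $J$. Thus $|P_zg|\le|Pg|+3\rho$. In particular, $|P_zg|\le1$ outside the closed set $G=\{y\in J:|Pg(y)|\ge1-3\rho\}$. For $y\in G$,
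$$\int_{I_y}|g-Pg(y)|^2\le6\rho .$$

Any two of these intervals share length at least $1/2$, so $Pg$ varies by $O(\sqrt\rho)$ on $G$. Their union is covered by the leftmost and the rightmost of them. Hence there is a constant $g_0$ with $\int|g-g_0|^2=O(\rho)$ over the union. Jensen's inequality and Fubini's theorem now give $\int_G|Pg-Rg|^2=O(\rho)$.

So $|Pg-Rg|\le1/\log d$ on $G$, except on a set of measure $O(\rho\log^2d)$. Off the exceptional set, $|P_zg|^p\le e^{1/6}$. On it, $|P_zg|^p\le(1+3\rho)^p\le\sqrt d$. This proves (13).

Apply $P_z$ in each coordinate, and use the $L^p$ norm for normalized volume. The polynomial $\Phi(z)=P_z^{\otimes d}1_W$ has norm at most $12^{d/p}\le2$ for $|z|\le Z$. By Cauchy's estimates,
$$\|\partial_W\|_p=\|\Phi(1)-\Phi(0)\|_p\le\sum_{j\ge1}2Z^{-j}=\beta/2 .$$
Markov's inequality bounds the relative volume by $2^{-p}$. □

### 5.2 Shrinking acts like thinning

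In this subsection we assume $\log n=o(d\log d)$.

**LEMMA 9.** *Fix $0<v<T$ and $\epsilon\in(0,1)$. **Whp** the following holds for all distinct sample points $y_1,\dots,y_k$ with $k\le4V$, and all sizes $s_j,s_j'\in\{0,v,T\}$. If $W_i$ is the complement of $\bigcup_{j<i}Q_{s_j}(y_j)\cup\bigcup_{j>i}Q_{s_j'}(y_j)$, then*
$$\sum_i\partial_{W_i}(y_i)\le\epsilon V .$$

**Proof** Suppose that a list violates this. Let $I$ contain each index independently with probability $\beta=\epsilon/16$. Define $W_i^I$ like $W_i$, but without the cubes indexed by $I$.

A point outside $W_i$ lies in $W_i^I$ with probability at most $\beta$, independently of whether $i\in I$. Hence
$$\mathbf E\sum_{i\in I}\big(\partial_{W_i^I}(y_i)-\beta\big)\ge\beta(\epsilon V-3\beta k)\ge\beta\epsilon V/4 .$$
So for some $I$, at least $\beta\epsilon V/4$ indices $i\in I$ have $\partial_{W_i^I}(y_i)\ge\beta$.

There are $n^{O(V)}$ choices for the sublist outside $I$, with its sizes. Condition on its points. They determine at most $4V+1$ possibilities for $W_i^I$. By Lemma 8, at least $\beta\epsilon V/4$ of the other sample points must then fall in a fixed set of relative volume at most $(4V+1)d^{-c_1d}$. The total probability is at most
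$$n^{O(V)}\big(n(4V+1)d^{-c_1d}\big)^{\beta\epsilon V/4}=o(1).\qquad□$$

**LEMMA 10.** *Fix $T>0$. **Whp** the following hold, uniformly in $v\le T$.*

*(a) For every $F$ with $\lambda(F)\le4$ there is a random variable $h\ge0$, of mean $\lambda(F)$, such that*
$$q_v(F)=\mathbf Ee^{-vh}+o(1),\qquad U_v(F)=\mathbf E\operatorname{Ein}(vh)+o(1).$$

*(b) For distinct sample points $y_1,\dots,y_k$ and $j\le k\le4V$, let $P(v)$ be the fraction of cities in*
$$\bigcup_{i>j}\Big(Q_v(y_i)\setminus\bigcup_{l<i}Q_T(y_l)\Big).$$
*Then $P(v)=(v/T)P(T)+o(1)$.*

**Proof** By monotonicity it suffices to treat a fixed $v$. By Lemma 6 we may replace cities by volume.

For (a), fix $T'>T$. Give each facility, independently, a cube of volume $T'$ with probability $v/T'$, and no cube otherwise. The expected uncovered fraction is the spatial average of $(1-v/T')^X$, where $X(x)=|F\cap Q_{T'}(x)|$.

Now replace the random cubes one at a time by cubes of volume $v$. Step $i$ changes the expected uncovered volume by at most $v\,\mathbf E\partial_{W_i}(y_i)$, with $T'$ in place of $T$ in the definition of $\partial$. By Lemma 9 the total change is $o(V)$.

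Let $h$ be $X/T'$ at a uniform point, so that $\mathbf Eh=\lambda(F)$. We have $|(1-v/T')^X-e^{-vX/T'}|\le v/T'$. Letting $T'\to\infty$ slowly gives the formula for $q_v$. The formula for $U_v$ follows by integration, using Lemma 5(b) near 0.

For (b), the sets in the union are disjoint. Apply Lemma 9 with all $s_l=T$ and all $s_l'=0$. □

### 5.3 Bounds from averaging the offers

Reparametrize the clock by $T=(2t)^d$. Let $F_T$ be the set of facilities open at time $T$, and $F_\infty$ the final set. Consider $H_1$ with $a=1$, or $H_2$ with opening costs multiplied by $a\in\{1,1.504\}$.

No facility is ever offered more than $af$. Average this inequality over all $n$ facilities and use Lemma 5(a). **Whp**, uniformly in $T$,
$$Tq_T(F_T)\le a+o(1),\qquad\text{and for }H_2,\quad\int_0^Tq_v(F_T)\,dv\le a+o(1). \tag{14}$$
In particular, for $T\ge1$,
$$\int_T^\infty q_v(F_v)\,\kappa(dv)=O(1/T). \tag{15}$$

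In both algorithms, the sum of the times $t$ at which the cities become connected pays for all openings and connections. So (14) gives
$$\mathcal E(F_\infty)\le\int_0^\infty q_v(F_v)\,\kappa(dv)-d\le1+\log a+o(1)<3/2 .$$
The second phase of $H_3$ only lowers the excess. By (11), all sets that arise have $\lambda\le4$, and all three ratios are $1+O(1/d)$. By Lemma 5(b), $F_{1/2}$ is empty.

So far this subsection has needed no upper bound on $n$. From now on we assume $\log n=o(d\log d)$, so that (12) and Lemma 10 apply. We fix a large $T^*$.

### 5.4 The algorithms $H_2$ and $H_3$

For $H_2$, put $\Psi(T)=U_T(F_T)-af_0\lambda(F_T)$. An opening leaves $\Psi$ unchanged, because the offers equal the saving in connection costs truncated at $t$. Hence, for $1/2\le T\le T^*$,
$$\Psi(T)=\int_0^T(1-q_v(F_v))\,\kappa(dv)=\int_{1/2}^T\big(1-q_v(F_v)\big)\frac{dv}v+o(1).$$

We compare this with $\Psi^*(T)=\max_{\lambda\ge0}(\operatorname{Ein}(\lambda T)-a\lambda)$. The maximizer $\lambda^*(T)$ is the least $\lambda\ge0$ with $\int_0^Te^{-\lambda v}dv\le a$. Differentiating in $T$ gives
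$$\Psi^*(T)=\int_{1/2}^T\big(1-e^{-v\lambda^*(v)}\big)\frac{dv}v .$$

Write $\lambda=\lambda(F_T)$. By (14), Lemma 10(a) and Jensen's inequality, $\lambda\ge\lambda^*(T)-o(1)$. The function $-2\operatorname{Ein}(z)-e^{-z}$ is convex, since its second derivative is $2\int_0^1ue^{-uz}du-e^{-z}\ge0$. A second use of Lemma 10(a) and Jensen's inequality gives
$$q_T(F_T)-e^{-\lambda T}\le2\big(\operatorname{Ein}(\lambda T)-U_T(F_T)\big)+o(1)\le2\big(\Psi^*(T)-\Psi(T)\big)+o(1).$$
It follows that
$$\Psi^*(T)-\Psi(T)\le2\int_{1/2}^T\big(\Psi^*(v)-\Psi(v)\big)\frac{dv}v+o(1).$$
By Gronwall's inequality,
$$\Psi(T^*)\ge\Psi^*(T^*)-o(1)\ge\log(T^*/a)+\gamma-1-o(1).$$
Using (15),
$$\begin{aligned}\mathcal E(F_\infty)+(a-1)f_0\lambda(F_\infty)&=\int_0^\infty q_v(F_v)\,\kappa(dv)-d\\&\le\log T^*-\Psi(T^*)+O(1/T^*)+o(1)\\&\le1+\log a-\gamma+O(1/T^*)+o(1).\end{aligned}$$

The function $a\lambda-\log\lambda$ has its unique minimum, $1+\log a$, at $\lambda=1/a$. Since $T^*$ is arbitrary, comparison with (12) yields
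$$\lambda(F_\infty)=1/a+o(1),\qquad\mathcal E(F_\infty)=1/a+\log a-\gamma+o(1). \tag{16}$$
For $a=1$, this says that $H_2$ has excess $1-\gamma+o(1)$.

For $H_3$, (16) says that the second phase starts with excess $\lambda-\log\lambda-\gamma+o(1)$, where $\lambda<1$. At any later stage, average over all facilities the saving in connection cost from opening one. By Lemmas 5(a) and 7, this average is at least $(1/\lambda-o(1))/V$ in units of excess.

So the phase continues until $\lambda\ge1-o(1)$, and each step changes the excess by at most $(1-1/\lambda+o(1))/V$. Summing these changes, the excess reaches $1-\gamma+o(1)$. Further steps only lower it.

### 5.5 The algorithm $H_1$

Put $g_T(F)=q_T(F)-e^{-T\lambda(F)}$. For $T<T'$, the function $T^{-2}e^{-Tz}-T'^{-2}e^{-T'z}$ is convex on $z\ge0$. So for fixed $T<T'$, Lemma 10(a) gives
$$-o(1)\le g_{T'}(F)/T'^2\le g_T(F)/T^2+o(1). \tag{17}$$

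Fix $\beta>0$ and times $1/2=T_0<\dots<T_J=T^*$ with $\log(T_{i+1}/T_i)\le\beta$. Write $F_i=F_{T_i}$ and $\lambda_i=\lambda(F_i)$. Let $\pi_i$ be the fraction of cities that pay toward an opening during $(T_i,T_{i+1}]$. A city pays at most once, so $\sum_i\pi_i\le1$.

List $F_{i+1}$ in order of opening. Define $P(v)$ as in Lemma 10(b), with $T=T_i$ and $j=|F_i|$. A city that pays for a facility in this interval lies outside the cubes of volume $T_i$ around all earlier facilities. Therefore
$$f_0(\lambda_{i+1}-\lambda_i)\le\int_0^{T_i}P(v)\,\kappa(dv)+\beta\pi_i+o(1)=P(T_i)+\beta\pi_i+o(1).$$
The equality uses Lemma 10(b), and Lemma 5(b) near 0. Now $P(T_i)=q_{T_i}(F_i)-q_{T_i}(F_{i+1})$, so
$$g_{T_i}(F_{i+1})\le g_{T_i}(F_i)-\int_{\lambda_i}^{\lambda_{i+1}}\big(1-T_ie^{-\lambda T_i}\big)d\lambda+\beta\pi_i+o(1).$$
Divide by $T_i^2$, apply (17), and sum. Since $g_{T_0}(F_0)=0$,
$$\frac{g_{T^*}(F_J)}{T^{*2}}+\sum_{i<J}\frac1{T_i^2}\int_{\lambda_i}^{\lambda_{i+1}}\big(1-T_ie^{-\lambda T_i}\big)d\lambda\le4\beta+o(1). \tag{18}$$

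By (14) and (17), each integrand is at least $-o(1)$. It is also at least $1-1/(e\lambda)$. As $\beta$ is arbitrary, (18) forces
$$\lambda(F_{T^*})\le1/e+o(1),\qquad g_{T^*}(F_{T^*})=o(1).$$
In the other direction, (14) and (17) at $T=e$ give $\lambda(F_e)\ge1/e-o(1)$. So $\lambda(F_{T^*})=1/e+o(1)$.

Let $h$ represent $F_{T^*}$ in Lemma 10(a). Its Jensen gap for $e^{-T^*h}$ is $o(1)$, so strict convexity gives $\mathbf E|h-1/e|=o(1)$. Hence $U_{T^*}(F_{T^*})=\operatorname{Ein}(T^*/e)+o(1)$.

All later openings are paid for by cities that are unconnected at time $T^*$. By (15),
$$\mathcal E(F_\infty)\le\mathcal E_{T^*}(F_{T^*})+O(1/T^*)\le e^{-1}+1-\gamma+O(1/T^*)+o(1).$$
Split the payments of these cities at the volumes $1/T^*$ and $T^*$. By Lemma 5(b), (14) and (15),
$$\begin{aligned}f_0\big(\lambda(F_\infty)-\lambda(F_{T^*})\big)&\le U_{1/T^*}(F_\infty)+q_{T^*}(F_{T^*})\,\kappa[1/T^*,T^*]+O(1/T^*)\\&=O\big((\log T^*)/T^*\big).\end{aligned}$$
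Letting $T^*$ grow, we get $\lambda(F_\infty)=1/e+o(1)$. Then (12) supplies the matching lower bound on the excess.

Thus **whp** the excess is $1-\gamma+e^{-1}+o(1)$ for $H_1$, and at most $1-\gamma+o(1)$ for $H_2$ and $H_3$. By Theorem 2(a) the optimal excess is $1-\gamma+o(1)$. This proves Theorem 3. □
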